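# Tight Bounds on the Expected Running Time of Three-Operator Splitting under Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two of its three terms are nonsmooth, three-operator splitting (TOS) has worst-case squared residual of order $1/k$. We study the mean behavior of the unmodified method after an arbitrary convex problem in $\mathbb R^d$ is shifted and tilted by Gaussian or uniform noise of level $\sigma$. Expectations are taken over the event that a fixed point lies within distance $R$ of the initial point. For fixed admissible parameters, the expected number of iterations needed to reach residual $\varepsilon$ on the perturbed problem is $O((1+dR^2/\sigma^2)\log(R/\varepsilon))$, and the mean squared residual of the last iterate is $O(1/k^2)$. For Gaussian noise, even $d$ and $R\ge3\sigma\sqrt d$, a linear program attains the first bound up to a constant factor as $\varepsilon\to0$. The exponent in the second bound is optimal as well. The usual analysis through error bounds cannot give an expected iteration count below order $1/\varepsilon$. We instead apply an incremental dissipation inequality to all time shifts of one trajectory. This shows that a slow trajectory fills a large volume, which monotonicity forbids on average.

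## I. Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^d}\ f(x)+g(x)+h(x),\tag{1}$$

with proper closed convex terms, of which only $h$ is assumed smooth. Davis and Yin [1] introduced the following method for (1). For $h=0$ it is Douglas–Rachford splitting.

> **Algorithm 1** (TOS). Given $z^0\in\mathbb R^d$ and $\alpha,\lambda>0$, repeat for $k=0,1,\dots$
>
> $$\begin{aligned}x_B^k&=\operatorname{prox}_{\alpha g}(z^k),\\ x_A^k&=\operatorname{prox}_{\alpha f}\big(2x_B^k-z^k-\alpha\nabla h(x_B^k)\big),\\ z^{k+1}&=z^k+\lambda(x_A^k-x_B^k).\end{aligned}$$

Wang, Fazlyab, Chen and Preciado [2] analyzed Algorithm 1 with incremental quadratic constraints. Their certificate of linear convergence needs strong convexity, and it needs $f$ or $g$ to be smooth. In their optimal control example, as in conic programming, both $f$ and $g$ are indicator functions. The certificate that remains guarantees residual $\varepsilon$ after $O(\varepsilon^{-2})$ iterations. This paper asks how long the algorithm runs on average when the data of such a problem are slightly uncertain.

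*Related Work.* The worst-case exponent in the $1/k$ bound cannot be improved, even for $h=0$ [3]. Linear rates under smoothness and strong convexity are given in [1], [2], [4], [5], and accelerated variants in [6]. Without these assumptions, linear rates are obtained from error bounds with instance-dependent constants [7], [8]. A squared residual of order $1/k^2$ is achieved in the worst case by changing the algorithm to Halpern's iteration [9], and that order is optimal [10].

Averaging over small perturbations of an arbitrary instance is the smoothed analysis of Spielman and Teng [11]; see also [12]. The closest results for first-order methods are the following two. Anagnostides and Sandholm [13] treat zero-sum games with a perturbed payoff matrix. Xiong [14] treats the restarted primal-dual hybrid gradient method on random linear programs. Both bound a condition measure of a polyhedral problem and obtain polynomial iteration counts with high probability. Their noise acts on a matrix, whereas we use the shift and tilt whose generic effect on semi-algebraic problems is described in [15].

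Our proofs draw on several existing ideas. We use Minty's parametrization of a monotone graph [16], which also underlies the area estimates of [17]. A change of variables for randomly tilted monotone maps appears in [18], for a statistical purpose. We measure sets by the Wills functional [19], [20]. Comparing an orbit with its own time shifts is familiar from nonlinear ergodic theory [21].

*Our Contribution.* Let (1) be perturbed at noise level $\sigma$, and restrict expectations to the event that a fixed point lies within distance $R$ of $z^0$. For fixed admissible parameters we prove three results.

1. The residual spends $O(1+dR^2/\sigma^2)$ iterations, on average, in each interval $(r/2,r]$. The expected running time is therefore logarithmic in $1/\varepsilon$. No restarts, strong convexity, polyhedrality or nondegeneracy are needed.
2. The $1/k$ bound of [2] becomes $1/k^2$ in the mean, for the last iterate.
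3. For Gaussian noise, even $d$, $R\ge3\sigma\sqrt d$ and stepsizes up to the symbolic choice of [2], the coefficient of $\log(1/\varepsilon)$ is optimal up to an absolute constant. The $1/k^2$ bound is attained for $d=2$.

To our knowledge, no bound on the expected running time that is even polylogarithmic in $1/\varepsilon$ was available for TOS or Douglas–Rachford splitting on general convex problems. Such a bound does not follow from the usual condition-number estimate, even if the distribution of the condition number is known exactly (Remark 1). The main new tool is a deterministic bound on how often an averaged iteration can return near one of its own iterates (Lemma 2).

Section II sets up the model. Section III contains the upper bounds and Section IV the lower bounds. Section V applies the results to constrained optimal control, and Section VI concludes. The proofs are in the Appendix.

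## II. Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We write $B(z,R)$ for a closed ball, $\mathbf 1$ for the all-ones vector, and $I_{\mathcal C}$ for the indicator function of a set $\mathcal C$. The density of $\mathcal N(0,r^2I_d)$ is $\varphi_r$. For an event $\mathcal A$, we write $\mathbb E[Y;\mathcal A]$ for the expectation of the variable that equals $Y$ on $\mathcal A$ and $0$ elsewhere. The proximal operator is $\operatorname{prox}_f(z)=\arg\min_x f(x)+\frac12\|x-z\|^2$.

**Assumption 1.** The functions $f$ and $g$ are proper, closed and convex. The function $h$ is convex with $L_h$-Lipschitz gradient. The parameters $\alpha,\lambda>0$ satisfy

$$\vartheta:=\lambda\,(2-\lambda-\alpha L_h/2)>0.$$

In particular, $\lambda<2$ and $\vartheta\le2\lambda$.

### A. The Incremental Dissipation Inequality

Let $\psi(z)=x_B-x_A$, where $x_B$ and $x_A$ are computed from $z$ as in Algorithm 1. Then TOS is the feedback system

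$$z^{k+1}=z^k-\lambda p^k,\qquad p^k=\psi(z^k).$$

We call $p^k$ the *residual*. It satisfies $p^k/\alpha\in\partial f(x_A^k)+\partial g(x_B^k)+\nabla h(x_B^k)$, so $\|p^k\|/\alpha$ is the optimality measure of [2].

**Lemma 1.** *Under Assumption 1, for all $z,z'\in\mathbb R^d$,*

$$\big\|z-z'-\lambda(\psi(z)-\psi(z'))\big\|^2\le\|z-z'\|^2-\vartheta\|\psi(z)-\psi(z')\|^2.\tag{2}$$

*Proof.* See Appendix A.

This lemma is known [22], [23]. The matrix inequality in [2, Theorem 1], applied to the difference of two trajectories, also gives (2), with $\vartheta=\theta/\alpha^2$ in the notation of that paper. Its symbolic solution has $\alpha L_h=2-\lambda$ and $\vartheta=\lambda(2-\lambda)/2$.

By (2), the map $\psi$ is monotone and Lipschitz, and $\|p^k\|$ is nonincreasing. Suppose that $\psi(z^\star)=0$ and $\|z^0-z^\star\|\le R$. Summing (2) with $z'=z^\star$ gives

$$z^k\in B(z^0,2R),\qquad \|p^k\|^2\le\frac{R^2}{\vartheta(k+1)}.\tag{3}$$

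Every cluster point of $(z^k)$ is then a fixed point, and the distance to it is nonincreasing. Hence $z^k$ converges to a fixed point $z^\infty$.

### B. The Perturbed Problem

From now on, Algorithm 1 is applied to

$$\min_{x\in\mathbb R^d}\ f(x+b)+g(x)+\big(h(x)-c^Tx\big).\tag{4}$$

The shift $b$ and the tilt $c$ are drawn once, before the algorithm starts. The functions $f,g,h$ and the point $z^0$ are deterministic.

**Assumption 2.** The vectors $b$ and $c$ are independent. The law of $b$ is either $\mathcal N(0,\sigma_b^2I_d)$ or uniform on $B(0,\sigma_b\sqrt d)$. The same holds for $c$ with $\sigma_c$. We put $\sigma=\min\{\sigma_b,\alpha\sigma_c\}>0$.

Since $\operatorname{prox}_{\alpha f(\cdot+b)}(y)=\operatorname{prox}_{\alpha f}(y+b)-b$, the residual map of (4) is

$$\psi(z)=G_s(z)+b,\qquad s=b+\alpha c,\tag{5}$$

where

$$G_s(z)=x_B-\operatorname{prox}_{\alpha f}\big(2x_B-z-\alpha\nabla h(x_B)+s\big),\qquad x_B=\operatorname{prox}_{\alpha g}(z).$$

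Each $G_s$ satisfies (2). Given $s$, the remaining randomness therefore enters the feedback loop as a constant input disturbance.

**Definition 1.** Let $\mathcal A_R$ be the event that $\psi$ has a zero in $B(z^0,R)$. The *dwell time* at level $r$ and the *running time* at accuracy $\varepsilon$ are

$$N(r)=\#\{k\ge0:\ r/2<\|p^k\|\le r\},\qquad T_\varepsilon=\min\{k\ge0:\ \|p^k\|\le\varepsilon\}.$$

Some restriction such as $\mathcal A_R$ is necessary, because (4) may be infeasible. Section V gives a setting in which $\mathcal A_R$ always holds.

## III. Expected Convergence of TOS

### A. Running Time and Last Iterate

In the worst case, (2) allows the dwell time $N(r)$ to be of order $R^2/r^2$. The next theorem bounds its mean uniformly in $r$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $R>0$ and $r>0$,*

$$\mathbb E\big[N(r);\mathcal A_R\big]\le\Gamma:=\frac{3\cdot10^5}{\vartheta}\Big(1+\frac{dR^2}{\sigma^2}\Big).$$

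*Proof.* See Appendix E.

We have not optimized the numerical constant. Summing over dyadic levels gives the following guarantees.

**Theorem 2.** *Under Assumptions 1 and 2, let $R>0$, $0<\varepsilon<R/\sqrt\vartheta$ and $k\ge1$. Then*

$$\mathbb E\big[T_\varepsilon;\mathcal A_R\big]\le\Gamma\Big\lceil\log_2\frac{R}{\sqrt\vartheta\,\varepsilon}\Big\rceil,\tag{6}$$

$$\mathbb E\big[\|z^{T_\varepsilon}-z^\infty\|;\mathcal A_R\big]\le2\lambda\Gamma\varepsilon,\tag{7}$$

$$\mathbb E\big[\|p^k\|^2;\mathcal A_R\big]\le\frac{6\,\Gamma R^2}{\vartheta k^2}.\tag{8}$$

*Proof.* See Appendix F.

By (7), stopping on a small residual also gives a point that is close, in the mean, to an exact fixed point.

**Remark 1.** The usual route to a linear rate is an error bound $\|z^k-z^\star\|\le K\|p^k\|$. With (2) and (3), it bounds $\vartheta T_\varepsilon$ by a quantity of order

$$\min\{K^2\log(R/\varepsilon),\ R^2/\varepsilon^2\}.\tag{9}$$

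This cannot prove (6). Take $d=1$, $\alpha=1$, $f=h=0$, $g=I_{[-1,1]}$, $z^0=0$ and $R=2$. Then $p^0=-c$ and $z^\star=c+\operatorname{sign}c$, so $K\ge1/|c|$. For small $\varepsilon$, the event $\varepsilon<|c|\le2\varepsilon$ lies in $\mathcal A_R$ and has probability of order $\varepsilon/\sigma_c$. On this event, (9) is of order $\varepsilon^{-2}$. The mean of (9) is therefore at least of order $1/(\sigma_c\varepsilon)$.

An error bound cannot distinguish drift along a line, which takes about $K$ steps, from a slow spiral, which takes about $K^2$. Both occur, but spirals are much rarer. The argument below captures this difference.

### B. Averaged Iterations with a Random Input

Theorem 1 follows from a statement about any map $G:\mathbb R^d\to\mathbb R^d$ that satisfies (2) with $0<\lambda\le2$ and $0<\vartheta\le2\lambda$. For an input $v\in\mathbb R^d$, consider

$$z^{k+1}=z^k-\lambda p^k,\qquad p^k=G(z^k)-v.\tag{10}$$

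The first step is deterministic. It limits recurrence without any reference to a fixed point, which may be far away or may not exist.

**Lemma 2.** *Suppose that a trajectory of (10) satisfies $r/2<\|p^j\|\le r$ for $0\le j<n$. Then, for every $D\ge2r$,*

$$\#\{1\le t\le n:\ \|z^t-z^0\|\le D\}\le\frac{64D^2}{\vartheta r^2}.$$

*Proof.* See Appendix B.

A long dwell time thus produces many well-separated approximate solutions. The second step shows that there is little room for them on average. Fix a nonempty compact convex set $X$ and numbers $\tau,r>0$, and define

$$Z(v)=\{z\in X:\|G(z)-v\|\le r\},\qquad W(v)=\int_{\mathbb R^d}\sup_{z\in Z(v)}\varphi_r(x-\tau z)\,dx,$$

with $W(v)=0$ if $Z(v)$ is empty. Up to scaling, $W(v)$ is the Wills functional of $Z(v)$. It acts as a soft count of the points of $Z(v)$ at resolution $r/\tau$.

**Lemma 3.** *Let $\varrho,\varrho^+\ge0$ be integrable functions such that*

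$$\varrho(x-\tau z)\le\varrho^+(x)\quad\text{for all }x\in\mathbb R^d,\ z\in X.\tag{11}$$

*Then $\int W(v)\varrho(v)\,dv\le\sqrt e\int\varrho^+(x)\,dx$.*

*Proof.* See Appendix C.

Combining the lemmas gives a bound for general noise densities.

**Theorem 3.** *Let $G$ satisfy (2) with $0<\lambda\le2$ and $0<\vartheta\le2\lambda$. Let $X$ be compact and convex, let $\tau>0$, and let $\varrho,\varrho^+$ be as in Lemma 3. Denote by $\mathcal V$ the set of inputs $v$ for which the trajectory (10) stays in $X$, and by $N_v(r)$ its dwell time. Then, for every $r>0$,*

$$\int_{\mathcal V}N_v(r)\,\varrho(v)\,dv\le\frac{3400\,(1+\tau^{-2})}{\vartheta}\int\varrho^+(x)\,dx.$$

*Proof.* See Appendix D.

## IV. Tightness of the Bounds

In this section $b$ and $\alpha c$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors, $h=0$, $z^0=0$, $\alpha>0$ and $\lambda\in(0,2)$.

To obtain the factor $d$ in (6), we construct a linear program in which any of $d^2/4$ pairs of coordinates can carry a slow rotation. The noise selects one such pair with constant probability.

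**Theorem 4.** *Let $d$ be even and $R\ge3\sigma\sqrt d$. There exist a polyhedral convex function $f$ and a subspace indicator $g$ such that*

$$\liminf_{\varepsilon\to0}\frac{\mathbb E[T_\varepsilon;\mathcal A_R]}{\log(1/\varepsilon)}\ge\frac{dR^2}{225\,\lambda(2-\lambda)\,\sigma^2}.$$

*Proof.* See Appendix G.

**Remark 2.** If $\alpha L_h\le2-\lambda$, then $\vartheta\ge\lambda(2-\lambda)/2$. For this Gaussian noise, even $d$ and $R\ge3\sigma\sqrt d$, Theorems 2 and 4 therefore give

$$\sup_{f,g,h}\ \limsup_{\varepsilon\to0}\frac{\mathbb E[T_\varepsilon;\mathcal A_R]}{\log(1/\varepsilon)}=\Theta\Big(\frac{dR^2}{\lambda(2-\lambda)\sigma^2}\Big).$$

The supremum is over all functions in Assumption 1, and the implied constants are absolute.

For $d=2$ and the same stepsizes, (8) is also sharp up to an absolute constant. As is usual for sublinear lower bounds, the instance depends on $k$.

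**Theorem 5.** *Let $d=2$, $R\ge\sigma$ and $k\ge R^2/(\lambda(2-\lambda)\sigma^2)$. There are two lines whose indicators $f$ and $g$ give*

$$\mathbb E\big[\|p^k\|^2;\mathcal A_R\big]\ge\frac{R^4}{60\,\lambda^2(2-\lambda)^2\sigma^2k^2}.$$

*Proof.* See Appendix H.

## V. Optimal Control Example

Let $w\in\mathbb R^d$ collect the states and inputs of a linear system over a finite horizon, so that $d$ is proportional to the horizon. As in [2], write the constrained linear-quadratic problem as

$$\min_w\ I_{\mathcal C}(w)+I_{\mathcal D}(w)+\tfrac12w^TEw.$$

Here $\mathcal D$ is the affine set of trajectories from the given initial state, and $E\succeq0$ is nonzero. We let $\mathcal C$ be any compact convex set of state and input constraints. It may include ellipsoidal or semidefinite constraints. The perturbation $b$ offsets the constraints, and $c$ perturbs the linear cost.

Take $f=I_{\mathcal C}$, $g=I_{\mathcal D}$ and $z^0=0$, with the parameters $\lambda=1/2$ and $\alpha=3/(2\|E\|)$ recommended in [2].

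**Corollary 1.** *Suppose that $B(\hat w,\rho)\subseteq\mathcal C\subseteq B(0,\Delta)$ for some $\hat w\in\mathcal D$ and $\rho>0$. Let $b$ and $\alpha c$ be independent and uniform on $B(0,\sigma\sqrt d)$, where $0<\sigma\sqrt d\le\rho/2$. Then, for $0<\varepsilon\le\Delta$ and an absolute constant $C$,*

$$\mathbb E[T_\varepsilon]\le C\,\frac{d\,\Delta^4}{\rho^2\sigma^2}\,\log\frac{2\Delta^2}{\rho\,\varepsilon}.$$

*Proof.* See Appendix I.

This expectation is unrestricted. The bound does not involve the condition number of $E$ or the angles between active constraints.

## VI. Conclusion

The dissipation inequality that certifies a $1/k$ worst-case rate for TOS also controls its mean behavior under random shifts and tilts. On the event that a fixed point lies within distance $R$, the expected running time is logarithmic in the accuracy and the mean squared residual is $O(1/k^2)$. In the regimes of Section IV both bounds are sharp up to absolute constants. These statements concern the perturbed problem and leave the worst-case rate unchanged. Theorem 3 uses only (2), so it applies to other averaged iterations whose uncertainty enters as a constant additive input.

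## Appendix

### A. Proof of Lemma 1

Let $\Delta$ denote the difference between the quantities computed from $z$ and from $z'$. Put $q=\Delta\nabla h(x_B)$ and $p=\Delta x_B-\Delta x_A$. Monotonicity of $\partial g$ and $\partial f$ gives

$$\langle\Delta z-\Delta x_B,\Delta x_B\rangle\ge0,\qquad\langle2\Delta x_B-\Delta z-\alpha q-\Delta x_A,\Delta x_A\rangle\ge0.$$

Add these inequalities and use cocoercivity, $\langle q,\Delta x_B\rangle\ge\|q\|^2/L_h$:

$$\langle\Delta z,p\rangle\ge\|p\|^2+\frac{\alpha}{L_h}\|q\|^2-\alpha\langle q,p\rangle\ge\Big(1-\frac{\alpha L_h}4\Big)\|p\|^2.$$

Expanding $\|\Delta z-\lambda p\|^2$ gives (2). ∎

### B. Proof of Lemma 2

Put $\delta(t)=\|z^t-z^0\|$ and $V=\{1\le t\le n:\delta(t)\le D\}$. We may assume that $V$ is nonempty. Let

$$L=\max V,\qquad H=\max_{0\le t\le L}\delta(t).$$

If $L\le4D/(\lambda r)$, then $\vartheta\le2\lambda$ and $D\ge2r$ give $|V|\le L\le4D^2/(\vartheta r^2)$, and we are done. Assume from now on that $L>4D/(\lambda r)$.

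*Step 1: a late return forces a long excursion.* By (2), for all $j$ and $l$,

$$\vartheta\|p^j-p^l\|^2\le\|z^j-z^l\|^2-\|z^{j+1}-z^{l+1}\|^2.\tag{12}$$

Sum (12) over $0\le j<l\le L-1$. The right side telescopes, so

$$\vartheta\Big(L\sum_{j<L}\|p^j\|^2-\Big\|\sum_{j<L}p^j\Big\|^2\Big)\le\sum_{l=1}^{L-1}\big(\|z^l-z^0\|^2-\|z^l-z^L\|^2\big).$$

We have $\|\sum_{j<L}p^j\|=\delta(L)/\lambda\le D/\lambda<Lr/4$. The left side is therefore at least $\vartheta L^2r^2(\frac14-\frac1{16})$. Each term on the right equals

$$2\langle z^l-z^0,z^L-z^0\rangle-\delta(L)^2,$$

which is at most $2HD$. Hence $H>0$ and

$$\frac LH\le\frac{32D}{3\vartheta r^2}.\tag{13}$$

*Step 2: a long excursion makes returns sparse.* For $i=0,\dots,\lfloor H/(3D)\rfloor$, let $u_i\le L$ be the first index with $\delta(u_i)\ge3iD$. Every step has length at most $\lambda r\le D$, so $\delta(u_i)<(3i+1)D$.

For $t\in V$, repeated use of (12) gives $\|z^{u_i+t}-z^{u_i}\|\le\delta(t)\le D$. Thus

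$$(3i-1)D\le\delta(u_i+t)<(3i+2)D.$$

These intervals are disjoint for different $i$. The sets $u_i+V$ are therefore disjoint subsets of $\{1,\dots,2L\}$, and there are more than $H/(3D)$ of them. With (13),

$$|V|\le\frac{6DL}H\le\frac{64D^2}{\vartheta r^2}.\qquad∎$$

### C. Proof of Lemma 3

The map $G+\tau I$ is Lipschitz and strongly monotone. Hence, for each $x\in\mathbb R^d$, there is a unique $\bar z(x)\in X$ such that

$$\langle G(\bar z(x))+\tau\bar z(x)-x,\ z-\bar z(x)\rangle\ge0\quad\text{for all }z\in X,$$

and $\bar z$ is Lipschitz in $x$. Put $J(x)=x-\tau\bar z(x)$, and note that $J$ does not depend on $v$. Monotonicity of $G$ gives

$$\langle J(x)-G(z),\ \bar z(x)-z\rangle\ge0\quad\text{for all }z\in X.$$

Fix $v$, $x$ and $z\in Z(v)$. Write

$$y=J(x)-v,\qquad q=\tau(\bar z(x)-z),\qquad p=G(z)-v.$$

Then $\langle y-p,q\rangle\ge0$, $\|p\|\le r$ and $x-v-\tau z=y+q$. It follows that

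$$\|x-v-\tau z\|^2\ge\|y\|^2+2\langle p,q\rangle+\|q\|^2\ge\|y\|^2-r^2.$$

Equivalently, $\varphi_r(x-v-\tau z)\le\sqrt e\,\varphi_r(J(x)-v)$. Take the supremum over $z\in Z(v)$ and integrate in $x$:

$$W(v)\le\sqrt e\int\varphi_r(J(x)-v)\,dx.$$

The integrand defining $W$ is upper semicontinuous in $(x,v)$, so $W$ is measurable. By Tonelli's theorem and (11),

$$\begin{aligned}\int W(v)\varrho(v)\,dv&\le\sqrt e\iint\varphi_r(y)\,\varrho\big(x-y-\tau\bar z(x)\big)\,dy\,dx\\&\le\sqrt e\iint\varphi_r(y)\,\varrho^+(x-y)\,dy\,dx=\sqrt e\int\varrho^+.\qquad∎\end{aligned}$$

### D. Proof of Theorem 3

Fix $v\in\mathcal V$ with $N=N_v(r)\ge1$. The residual norms are nonincreasing, so the indices counted by $N$ are consecutive. Shift time so that the first of them is $0$. Let $n\ge0$ be an integer with $2n\le N$. Then $z^0,\dots,z^n\in Z(v)$.

Put $\kappa=\tau^2/8$ and $a_t=\|z^{n+t}-z^n\|^2/r^2$. Lemma 2, applied to the trajectory started at $z^n$, gives

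$$\#\{1\le t\le n:a_t\le u\}\le\frac{64(u+4)}{\vartheta}\quad\text{for all }u\ge0.$$

Therefore

$$\sum_{t=1}^ne^{-\kappa a_t}=\int_0^\infty\kappa e^{-\kappa u}\,\#\{1\le t\le n:a_t\le u\}\,du\le\frac{64}{\vartheta}\Big(\frac8{\tau^2}+4\Big).$$

For $0\le j\le l\le n$, inequality (12) gives $\|z^j-z^l\|^2\ge r^2a_{l-j}$. Since $\vartheta\le4$, it follows that for each $j\le n$,

$$\sum_{l=0}^ne^{-\kappa\|z^j-z^l\|^2/r^2}\le1+\frac{128}\vartheta\Big(\frac8{\tau^2}+4\Big)\le A:=\frac{1024(1+\tau^{-2})}\vartheta.\tag{14}$$

Let $\phi_j(x)=\varphi_r(x-\tau z^j)$ and $\phi=\max_{j\le n}\phi_j$. Then

$$\int\phi\le W(v),\qquad\int\sqrt{\phi_j\phi_l}=e^{-\kappa\|z^j-z^l\|^2/r^2}.$$

The Cauchy–Schwarz inequality and (14) give

$$(n+1)^2=\Big(\int\sum_j\phi_j\Big)^2\le\Big(\int\sqrt\phi\,\sum_j\sqrt{\phi_j}\Big)^2\le W(v)\,(n+1)A.$$

Thus $n+1\le AW(v)$ whenever $2n\le N$. Hence $N\le2AW(v)$, including when $N=\infty$. Now apply Lemma 3 and use $2048\sqrt e<3400$. ∎

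### E. Proof of Theorem 1

Let $\varrho_1$ and $\varrho_2$ be the densities of $b$ and $\alpha c$. Put

$$\eta=\frac{\sigma}{3\sqrt d},\qquad\bar\varrho_i(x)=\sup_{\|u\|\le\eta}\varrho_i(x+u).$$

We first show that $\int\bar\varrho_i\le3/2$. For a uniform law,

$$\int\bar\varrho_i\le\Big(1+\frac1{3d}\Big)^d\le e^{1/3}<\frac32.$$

For a Gaussian law of level $\sigma_i\ge\sigma$, we have $\bar\varrho_i(x)\le\varrho_i(x)e^{\eta\|x\|/\sigma_i^2}$. With $\xi\sim\mathcal N(0,I_d)$, this gives

$$\int\bar\varrho_i\le\mathbb E\,e^{\|\xi\|/(3\sqrt d)}\le\mathbb E\,e^{(1+\|\xi\|^2/d)/6}=e^{1/6}\Big(1-\frac1{3d}\Big)^{-d/2}\le e^{1/6}\sqrt{\frac32}<\frac32.$$

By (5), TOS is the iteration (10) with $G=G_s$ and $v=-b$. The pair $(v,s)$ has density $\varrho_1(v)\varrho_2(s+v)$. Take $X=B(z^0,2R)$ and $\tau=\eta/(2R)$. For fixed $s$, condition (11) holds with

$$\varrho(v)=\varrho_1(v)\varrho_2(s+v),\qquad\varrho^+(x)=\bar\varrho_1(x-\tau z^0)\,\bar\varrho_2(s+x-\tau z^0).$$

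The event $\mathcal A_R$ is a closed set of pairs $(b,c)$, and on it the trajectory stays in $X$ by (3). Apply Theorem 3 for each $s$ and integrate over $s$:

$$\mathbb E[N(r);\mathcal A_R]\le\frac{3400}\vartheta\Big(1+\frac{36dR^2}{\sigma^2}\Big)\Big(\frac32\Big)^2\le\Gamma.\qquad∎$$

### F. Proof of Theorem 2

We work on $\mathcal A_R$. By (3), $\|p^0\|\le R/\sqrt\vartheta$. With $m=\lceil\log_2(R/(\sqrt\vartheta\,\varepsilon))\rceil$, monotonicity of the residual norms gives

$$T_\varepsilon\le\sum_{i=1}^mN(2^i\varepsilon),$$

$$\|z^{T_\varepsilon}-z^\infty\|\le\lambda\sum_{j\ge T_\varepsilon}\|p^j\|\le\lambda\varepsilon\sum_{i\ge0}2^{-i}N(2^{-i}\varepsilon).$$

Theorem 1 now yields (6) and (7).

For (8), let $r_0^2=2R^2/(\vartheta k)$. By (3), $\|p^j\|\le r_0$ for all $j\ge\lfloor k/2\rfloor$. Hence

$$\frac k2\|p^k\|^2\le\sum_{j\ge\lfloor k/2\rfloor}\|p^j\|^2\le r_0^2\sum_{i\ge0}4^{-i}N(2^{-i}r_0).$$

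Taking expectations gives $\mathbb E[\|p^k\|^2;\mathcal A_R]\le16\,\Gamma R^2/(3\vartheta k^2)$. ∎

### G. Proof of Theorem 4

Rescaling $f$, $g$ and $c$, we may take $\alpha=1$. Write $d=2n$ and $a=R/(3\sqrt d)$, so that $a\ge\sigma$. Choose $\gamma$ with

$$\frac15<\beta:=\frac{n\gamma a}\sigma<\frac14,\tag{15}$$

avoiding a countable set specified in Step 4. Then $n\gamma<1/4$ and $\gamma^2<9\sigma^2/(4dR^2)$. For $x,y\in\mathbb R^n$, define

$$f(x,y)=I_{[-a,a]^n}(x)+a\|y\|_1,\qquad g=I_{\{(x,y):\ y=\gamma\mathbf 1\mathbf 1^Tx\}}.$$

The map $\operatorname{prox}_f$ clips $x$ and soft-thresholds $y$ at level $a$. The map $\operatorname{prox}_g$ is an orthogonal projector $P=P(\gamma)$. It is analytic in $\gamma$, and $\|P(\gamma)-P(0)\|\le n|\gamma|$. Split $b=(b_1,b_2)$ and $c=(c_1,c_2)$ into blocks of length $n$.

*Step 1: fixed points with one free pair.* Fix indices $i,j\le n$. Consider vectors $\xi,u,\zeta,\omega\in\mathbb R^n$ such that

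- $|\xi_i|<a$ and $\zeta_i=0$, while $\zeta_l\ne0$ and $\xi_l=a\operatorname{sign}\zeta_l$ for $l\ne i$;
- $|u_j|<a$ and $\omega_j=0$, while $\omega_l\ne0$ and $u_l=a\operatorname{sign}\omega_l$ for $l\ne j$.

Then $(\zeta,u)\in\partial f(\xi,\omega)$. Put $Y=\mathbf 1^T(\xi-b_1)$ and $U=\mathbf 1^T(u-c_2)$. Let $\mathcal G_{ij}$ be the event that such vectors exist with

$$c_1=\zeta+\gamma U\mathbf 1,\qquad b_2=\omega-\gamma Y\mathbf 1.\tag{16}$$

On this event define

$$w^\star=(\xi-b_1,\ \gamma Y\mathbf 1)\in\operatorname{ran}P,\qquad q^\star=(\gamma U\mathbf 1,\ c_2-u)\in\ker P.$$

We have $w^\star+b=(\xi,\omega)$ and $c-q^\star=(\zeta,u)$. Hence $z^\star=w^\star+q^\star$ is a fixed point.

Let $\mathcal B$ be the event $\|b_1\|^2+\|c_2\|^2\le4n\sigma^2$. By Markov's inequality it has probability at least $1/2$. On $\mathcal G_{ij}\cap\mathcal B$,

$$\|z^\star\|\le\sqrt{1+n^2\gamma^2}\,\big\|(\xi-b_1,\,u-c_2)\big\|\le\sqrt{17/16}\,(1+\sqrt2)\,a\sqrt d<R.$$

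Thus $\mathcal G_{ij}\cap\mathcal B\subseteq\mathcal A_R$.

*Step 2: the local dynamics.* At $z^\star$, the argument of $\operatorname{prox}_f$ in (5) is $(\xi+\zeta,\ \omega+u)$. None of its coordinates equals $\pm a$. So $\operatorname{prox}_f$ is affine nearby, and its linear part is the coordinate projector

$$F=\operatorname{diag}(e_i,\ \mathbf 1-e_j).$$

Near $z^\star$ we therefore have $\psi(z)=\Psi(z-z^\star)$, where

$$\Psi=P+F-2FP=(I-2F)(P-F).$$

For any two orthogonal projectors, $\Psi^T\Psi=(P-F)^2$ and $\Psi+\Psi^T=2(P-F)^2$. Consequently,

$$\|(I-\lambda\Psi)p\|^2=\|p\|^2-\lambda(2-\lambda)\|(P-F)p\|^2.\tag{17}$$

The matrix $\Psi$ is invertible. Indeed, if $Pw=Fw$, then $Pw\in\operatorname{ran}P\cap\operatorname{ran}F$ and $w-Pw\in\ker P\cap\ker F$. A vector in the first intersection has the form $t(e_i,\gamma\mathbf 1)$ with $\gamma t=0$. A vector in the second has the form $t(-\gamma\mathbf 1,e_j)$ with $\gamma t=0$. So $w=0$. The set of fixed points of a nonexpansive map is convex, so the isolated fixed point $z^\star$ is the only one, and $z^k\to z^\star$.

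At $\gamma=0$, the matrix $P-F$ has a double eigenvalue $0$, and its other eigenvalues are $\pm1$. For $n|\gamma|<1/4$, let $S=S(\gamma)$ be the spectral projector of $(P-F)^2$ for the interval $[0,1/4)$. By Weyl's inequality, $S$ has rank two, and the spectral gap makes it analytic in $\gamma$. It commutes with $P$ and $F$, because $(P-F)^2$ does.

The vectors $w_1=(e_i,\gamma\mathbf 1)$ and $w_2=(-\gamma\mathbf 1,e_j)$ are orthogonal and have norm at least one. They satisfy

$$(P-F)w_1=\gamma(0,e_j),\qquad(P-F)w_2=\gamma(e_i,0).$$

By the Courant–Fischer theorem, the two smallest eigenvalues of $(P-F)^2$ are at most $\gamma^2$. For all large $k$ we have $p^{k+1}=(I-\lambda\Psi)p^k$, so (17) gives

$$\|Sp^{k+1}\|^2\ge\big(1-\lambda(2-\lambda)\gamma^2\big)\|Sp^k\|^2.\tag{18}$$

*Step 3: the probability of a free pair.* The unique fixed point determines $\xi,u,\zeta,\omega$. The events $\mathcal G_{ij}$ are therefore disjoint. For the same reason, given $(b_1,c_2)$, equation (16) defines an injective map

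$$\big(\xi_i,\ u_j,\ (\zeta_l)_{l\ne i},\ (\omega_l)_{l\ne j}\big)\longmapsto(c_1,b_2).$$

For each choice of signs of the $\zeta_l$ and $\omega_l$, this map is affine with determinant $\pm\gamma^2$. Changing variables in the Gaussian density gives

$$\mathbb P(\mathcal G_{ij}\cap\mathcal B)=\frac{(2a)^2\gamma^2}{2\pi\sigma^2}\,\widetilde{\mathbb E}\big[e^{-\Theta};\mathcal B\big],$$

where

$$\Theta=\frac{2\gamma U\mathbf 1^T\zeta-2\gamma Y\mathbf 1^T\omega+n\gamma^2(U^2+Y^2)}{2\sigma^2}.$$

Under $\widetilde{\mathbb E}$, the variables $\xi_i$ and $u_j$ are uniform on $(-a,a)$. The free entries of $\zeta$ and $\omega$, and all entries of $b_1$ and $c_2$, are $\mathcal N(0,\sigma^2)$. All of these variables are independent.

Given $\mathcal B$, the vector $\zeta$ is centered and independent of $U$, and $\omega$ is centered and independent of $Y$. Sign symmetry also gives

$$\widetilde{\mathbb E}[U^2+Y^2\mid\mathcal B]\le2na^2+4n\sigma^2\le6na^2.$$

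Thus $\widetilde{\mathbb E}[\Theta\mid\mathcal B]\le3\beta^2$. Jensen's inequality and (15) yield

$$\sum_{i,j}\mathbb P(\mathcal G_{ij}\cap\mathcal B)\ge\frac{\beta^2e^{-3\beta^2}}\pi\ge\frac{13/16}{25\pi}>\frac1{100}.\tag{19}$$

*Step 4: the slow mode is excited.* Condition on $s=b+c$. The vector $b$ then still has a density. The map $\operatorname{prox}_f$ has finitely many affine pieces. Fix the pieces used in steps $0,\dots,k$, with the last one having linear part $F$.

On the set of vectors $b$ that produce this sequence of pieces, (5) shows that $z^k$ is affine in $b$. Its linear part $M(\gamma)$ is a polynomial in the entries of $P(\gamma)$ and does not depend on $s$. On the same set, $Sp^k$ is affine in $b$, with linear part

$$S(\gamma)\big(I+\Psi(\gamma)M(\gamma)\big).$$

This matrix is analytic for $n|\gamma|<1/4$. At $\gamma=0$ it equals $S(0)\ne0$, because $S(0)\Psi(0)=0$. It therefore vanishes for at most countably many $\gamma$.

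We exclude these values for all $i$, $j$, $k$ and all sequences of pieces, which is again a countable set. For each sequence, the equation $Sp^k=0$ then confines $b$ to a proper affine subspace. Hence, almost surely on $\mathcal G_{ij}$, we have $Sp^k\ne0$ for all large $k$.

*Step 5: conclusion.* Put $\mu=\lambda(2-\lambda)\gamma^2\le1/16$, so that $1-\mu\ge e^{-2\mu}$. By (18) and Step 4, almost surely on $\mathcal G_{ij}$ there is $c_0>0$ such that $\|p^k\|\ge c_0e^{-\mu k}$ for all large $k$. Since the residual norms are nonincreasing,

$$\liminf_{\varepsilon\to0}\frac{T_\varepsilon}{\log(1/\varepsilon)}\ge\frac1\mu\ge\frac{4dR^2}{9\lambda(2-\lambda)\sigma^2}.$$

Fatou's lemma and (19) complete the proof. ∎

### H. Proof of Theorem 5

Again take $\alpha=1$. Define $\gamma>0$ by $\gamma^2=1/(2\lambda(2-\lambda)k)$, so that $\gamma\le\sigma/R\le1$. Choose two lines through the origin whose angle has sine $\gamma$. Their projectors $F=\operatorname{prox}_f$ and $P=\operatorname{prox}_g$ satisfy $(P-F)^2=\gamma^2I$.

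By (5), $\psi(z)=\Psi z+p^0$, where $\Psi=(I-2F)(P-F)$ and

$$p^0=(I-F)b-Fc\sim\mathcal N(0,\sigma^2I_2).$$

The unique fixed point has norm $\|p^0\|/\gamma$. By (17),

$$\|p^k\|^2=\Big(1-\frac1{2k}\Big)^k\|p^0\|^2\ge\frac12\|p^0\|^2.$$

Therefore

$$\mathbb E[\|p^k\|^2;\mathcal A_R]\ge\frac12\int_0^{\gamma R}\frac{t^3}{\sigma^2}e^{-t^2/(2\sigma^2)}\,dt\ge\frac{\gamma^4R^4}{8\sqrt e\,\sigma^2}.$$

Substituting $\gamma$ and using $32\sqrt e<60$ proves the claim. ∎

### I. Proof of Corollary 1

Since $\|b\|\le\rho/2$, the point $\hat w\in\mathcal D$ lies in the interior of the compact set $\mathcal C-b$. So (4) has a minimizer $w^\star$, and the subdifferential sum rule applies. There are a normal vector $u_f$ to $\mathcal C$ at $w^\star+b$ and a normal vector $u_g$ to $\mathcal D$ such that

$$u_f+u_g=c-Ew^\star.$$

The point $z^\star=w^\star+\alpha u_g$ is a fixed point of TOS.

The hypotheses imply $\rho\le\Delta$ and $\|\hat w\|\le\Delta-\rho$. It follows that

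$$\|w^\star\|\le\tfrac32\Delta,\qquad\|w^\star-\hat w\|\le2\Delta,\qquad\alpha\|c-Ew^\star\|\le3\Delta.$$

If $u_f\ne0$, test its normality against the point $\hat w+\rho u_f/\|u_f\|\in\mathcal C$:

$$(\rho-\|b\|)\|u_f\|\le\langle u_f,w^\star-\hat w\rangle=\langle c-Ew^\star,w^\star-\hat w\rangle.$$

Thus $\alpha\|u_f\|\le12\Delta^2/\rho$, and

$$\|z^\star\|\le\tfrac32\Delta+3\Delta+12\Delta^2/\rho\le17\Delta^2/\rho.$$

So $\mathcal A_R$ always holds for $R=17\Delta^2/\rho$. The claim follows from (6) with $\vartheta=3/8$. ∎
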